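# Recognizing conic TDI systems is hard one entry away from total unimodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pap proved that it is co-NP-complete to decide whether a conic system $Ax\ge 0$ is totally dual integral (TDI), even for $0$–$1$ matrices with at most three ones in each row. We show that this remains true when only one row has three ones, every column has at most three ones, and changing a single entry makes $A$ totally unimodular. In particular, the problem is hard when all subdeterminants are at most $2$ in absolute value. The bounds on rows, columns and subdeterminants are each best possible unless P = NP. If subdeterminants $\pm3$ and a second row with three ones are allowed, the problem stays hard even for irredundant systems promised to be totally dual $1/k$-integral for every $k\ge2$.

## 1 Introduction

Many min-max theorems of combinatorial optimization assert that some linear system is totally dual integral, a notion due to Edmonds and Giles [8]. A rational system $Ax\le b$ is *totally dual $1/k$-integral* if, for every integer vector $c$ for which $\min\{y^\top b:\ y\ge0,\ y^\top A=c^\top\}$ is finite, there is an optimal $y$ with $ky$ integer. For $k=1$ the system is called *totally dual integral* (*TDI*).

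For a finite set $S\subseteq\mathbb Z^n$, write $\operatorname{cone}(S)$ and $\operatorname{int.cone}(S)$ for the sets of its nonnegative real and nonnegative integer combinations. The set $S$ is a *Hilbert basis* if $\operatorname{int.cone}(S)=\operatorname{cone}(S)\cap\mathbb Z^n$ (Giles and Pulleyblank [9]). In a conic system $Ax\ge0$ every feasible dual solution is optimal. So, if $S$ is the set of rows of the integer matrix $A$, the system is totally dual $1/k$-integral exactly when $k\mathbf z\in\operatorname{int.cone}(S)$ for all integer $\mathbf z\in\operatorname{cone}(S)$. In particular, it is TDI exactly when $S$ is a Hilbert basis.

Hilbert bases can be recognized in polynomial time in fixed dimension (Cook, Lovász and Schrijver [5]) and in fixed codimension (Dueck, Hoşten and Sturmfels [7]). Ding, Feng and Zang [6] showed that recognizing general TDI systems is co-NP-complete. Pap [12] proved the same for conic systems, even for $0$–$1$ matrices with at most three ones per row. That reduction from 3SAT uses a row with three ones for each occurrence of a literal, and all these rows share a column.

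We show that one such row is enough, and that the columns and the subdeterminants can be bounded at the same time. To our knowledge, hardness for conic systems was not known under any one of these three restrictions.

**Theorem 1.1.** *Deciding whether the rows of a $0$–$1$ matrix $A$ form a Hilbert basis, or equivalently whether $Ax\ge0$ is TDI, is co-NP-complete even if all of the following hold:*

*(a) one row has three ones, one row has a single one, and all other rows have two ones;*

*(b) every column has at most three ones;*

*(c) changing one suitable entry from $1$ to $0$ makes $A$ totally unimodular, and so every subdeterminant of $A$ is in $\{0,\pm1,\pm2\}$.*

By contrast, integer programs over such matrices are solvable in polynomial time, by a theorem of Artmann, Weismantel and Zenklusen [2].

Relaxations of total dual integrality have been studied by Abdi, Cornuéjols, Guenin and Tunçel [1] and by Guenin and Tunçel [10]. In the terminology of [10], an integer system is *near-TDI* if, for every prime $p$, each of the finite dual programs above has an optimal solution whose denominators are powers of $p$. It is *faceted* if it is irredundant, defines a full-dimensional polyhedron, and each of its inequalities has relatively prime coefficients. Guenin and Tunçel [10, Section 1.2] ask when a near-TDI faceted system is TDI. Our second theorem shows that no answer can provide polynomially checkable certificates of total dual integrality, unless NP = co-NP.

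**Theorem 1.2.** *Suppose that $Ax\ge0$ is promised to be faceted and totally dual $1/k$-integral for every $k\ge2$. Deciding whether it is TDI is still co-NP-complete. This holds even if $A$ is a $0$–$1$ matrix with at most three ones in each row and column, only two rows have three ones, and all subdeterminants are at most $3$ in absolute value.*

*If all subdeterminants of $A$ are at most $2$ in absolute value, then the promise implies that the system is TDI.*

Finally, we determine the complexity for all bounds of the kind appearing in Theorem 1.1.

**Theorem 1.3.** *Fix $r,s,\Delta\in\{1,2,\dots,\infty\}$. Consider integer matrices whose rows have $\ell_1$-norm at most $r$, whose columns have $\ell_1$-norm at most $s$, and whose subdeterminants are promised to be at most $\Delta$ in absolute value. Deciding whether the rows form a Hilbert basis is co-NP-complete if $r\ge3$, $s\ge3$ and $\Delta\ge2$. In every other case it can be done in polynomial time.*

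The idea of using an induced cycle as the obstruction comes from [12]. We obtain the obstruction from a missing value among the weights of the perfect matchings of a bipartite graph in which only two or three edges have nonzero weight. This leads to the problem of finding two disjoint paths with prescribed ends and no edge between them. In the form of finding an induced cycle through two nodes, that problem was proved NP-complete by Bienstock [3], and for maximum degree three by Lévêque, Lin, Maffray and Trotignon [11].

We write $\chi_X$ for the characteristic vector of a set $X$, and $[n]$ for $\{1,\dots,n\}$. Two parallel edges count as a cycle. We use standard facts on total unimodularity, including that of incidence matrices of bipartite graphs; see [13].

## 2 Proof of Theorem 1.1

*Proof.* The problem is in co-NP for arbitrary integer vectors [12]. For hardness we reduce 3SAT to its complement. Take a formula with three literals in each clause, and number the occurrences of literals $1,\dots,N$.

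The first step is a graph $G_0$. It is the construction of [11, Section 2.4], slightly rearranged and with some edges subdivided to make it bipartite. Since subdivision does not preserve induced path problems in general, we verify it in full.

We begin with a multigraph $R$ made of blocks, each with an entry node and an exit node.

- The block of a variable $x$ consists of two internally disjoint paths from entry to exit, one for each truth value $\tau$. The path of $\tau$ consists of one unnamed edge and an edge named $d_i^-$ for each occurrence $i$ of $x$ or $\bar x$ that is false when $x=\tau$.
- The block of a clause has entry $a$, exit $a'$ and two more nodes $b,b'$. Its edges are $ab$, $b'a'$, $aa'$ and two parallel edges $bb'$. The last three are named $d_i^+$, where $i$ runs over the three occurrences in the clause.

Arrange the blocks in a sequence and join each exit to the next entry by an unnamed edge. In the same way join a new node $o$ to the first entry, and a new node $t_2$ to the last exit. Then $R$ has maximum degree three.

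Call an $o$–$t_2$ path *legal* if it contains at most one of $d_i^+,d_i^-$ for each $i$. An $o$–$t_2$ path selects a value for every variable and an occurrence in every clause, and it is legal exactly when all selected occurrences are true. So the formula is satisfiable if and only if a legal path exists.

For each $i\in[N]$ take four new hexagons $F_i,F_i',H_i^+,H_i^-$. The nodes of a hexagon $X$ are $X(0),\dots,X(5)$ in cyclic order. A *link* is a path of length two or three whose inner nodes are new. Let $X(a,b)\sim Y(c,d)$ mean that we link $X(a)$ to $Y(c)$ and $X(b)$ to $Y(d)$. Add the links

$$
\begin{aligned}
&F_i(1,4)\sim H_i^+(1,5), && H_i^+(2,4)\sim F_i'(1,4),\\
&F_i(5,2)\sim H_i^-(1,5), && H_i^-(2,4)\sim F_i'(5,2),
\end{aligned}
$$

and, for $i<N$, the links $F_i'(0,3)\sim F_{i+1}(0,3)$. Link new nodes $s_1,s_2,t_1$ to $F_1(0),F_1(3),F_N'(0)$, respectively.

Attach $R$ by identifying $o$ with $F_N'(3)$. Replace each unnamed edge of $R$ by a link. Replace each edge $d_i^\pm=ab$ by a link from $a$ to $H_i^\pm(0)$ and a link from $H_i^\pm(3)$ to $b$. The resulting graph is $G_0$.

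It remains to fix the lengths of the links. Color the even nodes of each hexagon white and the odd nodes black. Color $s_1,t_2$ white, $s_2,t_1$ black, and the remaining nodes of $R$ white. A link has length two if its ends have the same color, and three otherwise. Thus $G_0$ is simple and bipartite. Every hexagon node meets exactly one link, so the maximum degree is three. The nodes $s_1,s_2,t_1,t_2$ have degree one.

A *separated pair* consists of an $s_1$–$t_1$ path $P_1$ and an $s_2$–$t_2$ path $P_2$ of $G_0$ that are node-disjoint and are not joined by any edge of $G_0$.

**Claim 2.1.** *The formula is satisfiable if and only if $G_0$ has a separated pair.*

*Proof.* Let $P$ be a legal path. For each $i$ choose a sign $\sigma_i$ with $d_i^{\sigma_i}\notin P$. Starting from $s_1$ and $s_2$, route two paths through the following hexagon nodes, for $i=1,\dots,N$ in turn.

| | in $F_i$ | in $H_i^{\sigma_i}$ | in $F_i'$ |
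|---|---|---|---|
| $P_1$, if $\sigma_i=+$ | 0, 1 | 1, 2 | 1, 0 |
| $P_2$, if $\sigma_i=+$ | 3, 4 | 5, 4 | 4, 3 |
| $P_1$, if $\sigma_i=-$ | 0, 5 | 1, 2 | 5, 0 |
| $P_2$, if $\sigma_i=-$ | 3, 2 | 5, 4 | 2, 3 |

Then let $P_1$ end at $t_1$. Let $P_2$ follow $P$, crossing the hexagon of each named edge of $P$ on the nodes $0,1,2,3$. These hexagons have not been used before. In each hexagon met by both paths they occupy opposite edges, and links have length at least two. So the pair is separated.

Conversely, let $P_1,P_2$ be a separated pair. A node with neighbors on both paths lies on neither; call it *blocked*. Trace the paths from $s_1$ and $s_2$. Two rules apply when they enter a hexagon along links.

1. Suppose they enter at opposite nodes. Each makes a step along the hexagon. The two steps have the same rotational direction, as otherwise they reach adjacent nodes. The remaining two nodes are then blocked, so both paths leave along links.
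2. Suppose they enter at nodes $1$ and $5$. Node $0$ is blocked, so they step to $2$ and $4$. Node $3$ is then blocked, so both leave along links. Symmetrically, if they enter at $2$ and $4$, they leave from $1$ and $5$.

Suppose that $P_1,P_2$ enter $F_i$ at nodes $0,3$, respectively, as they do for $i=1$. By the rules they pass through $H_i^{\sigma_i}$ for some sign $\sigma_i$, and enter $F_i'$ at opposite nodes. They leave $F_i'$ either from $0,3$, respectively, or towards $H_i^{-\sigma_i}$. In the latter case Rule 2 leads them to the two blocked nodes of $F_i$, which is impossible.

By induction, $P_2$ reaches $o=F_N'(3)$, and every node of every $F_i$, $F_i'$ and $H_i^{\sigma_i}$ is blocked or has already been visited. The rest of $P_2$ must avoid these nodes. In particular, it can enter and leave $H_i^{-\sigma_i}$ only at nodes $0$ and $3$. It therefore corresponds to an $o$–$t_2$ path of $R$ avoiding every $d_i^{\sigma_i}$, which is legal. □

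We now turn the path problem into a set of vectors. Obtain $G_1$ from $G_0$ by adding two nodes $u,v$ and the four edges

$$f=s_1u,\qquad uv,\qquad h=vs_2,\qquad g=t_1t_2.$$

For use in Section 3, obtain $G_2$ from $G_1$ by adding an edge $h'$ parallel to $h$. Both graphs are bipartite, with $u$ black and $v$ white. They have maximum degree three and the same node set $V$. Put $w(f)=w(g)=w(h')=1$, and $w(e)=0$ for all other edges. For $j\in\{1,2\}$ let

$$S_j=\{(\chi_e,w(e)):\ e\in E(G_j)\}\subseteq\mathbb Z^V\times\mathbb Z.$$

Let $Q$ be a cycle of $G_j$, and let $M,M'$ be its two perfect matchings. We call $(\chi_{V(Q)},\ell)$ a *gap* of $S_j$ if $\ell$ is an integer with $w(M)<\ell<w(M')$ and the induced subgraph $G_j[V(Q)]$ has no perfect matching of weight $\ell$.

**Claim 2.2.** *Every gap lies in $\operatorname{cone}(S_j)\setminus\operatorname{int.cone}(S_j)$. Every integer vector in this difference is the sum of a gap and an element of $\operatorname{int.cone}(S_j)$.*

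*Proof.* A gap is a convex combination of $(\chi_{V(Q)},w(M))$ and $(\chi_{V(Q)},w(M'))$, so it lies in the cone. A nonnegative integer representation of it would be a perfect matching of $G_j[V(Q)]$ of weight $\ell$.

Now let $\mathbf z=(\mathbf b,\ell)$ be an integer vector in the difference. The polytope

$$\Big\{\lambda\in\mathbb R_+^{E(G_j)}:\ \sum_e\lambda_e\chi_e=\mathbf b\Big\}$$

has integer vertices, since $G_j$ is bipartite. It contains a point of weight $\ell$, but no integer point of that weight. Hence it contains integer points $\lambda,\mu$ with $w^\top\lambda<\ell<w^\top\mu$. Choose them so that $\|\lambda-\mu\|_1$ is minimum.

Orient the edges with $\mu_e>\lambda_e$ from white to black, and those with $\mu_e<\lambda_e$ from black to white. The values $\mu_e-\lambda_e$ sum to zero at each node, so every node with an entering arc has a leaving arc. Thus there is a directed cycle $Q$. Let $M$ be the set of its edges with $\mu_e<\lambda_e$, and $M'$ the set of its other edges.

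The vector $\lambda-\chi_M+\chi_{M'}$ is an integer point of the polytope, and it is closer to $\mu$ than $\lambda$ is. Its weight is not $\ell$, so by minimality it exceeds $\ell$. Therefore $\ell'=\ell-w^\top(\lambda-\chi_M)$ satisfies $w(M)<\ell'<w(M')$, and

$$\mathbf z=(\chi_{V(Q)},\ell')+\sum_e(\lambda-\chi_M)_e\,(\chi_e,w(e)).$$

The second term is in $\operatorname{int.cone}(S_j)$ and $\mathbf z$ is not. So the first term is not in $\operatorname{int.cone}(S_j)$, and it is a gap. □

**Claim 2.3.** *For $j\in\{1,2\}$, the set $S_j$ has a gap if and only if $G_0$ has a separated pair. Moreover, every gap $\mathbf y$ of $S_2$ satisfies $2\mathbf y,3\mathbf y\in\operatorname{int.cone}(S_2)$.*

*Proof.* A separated pair $P_1,P_2$ forms a cycle $Q$ together with $f,uv,h,g$. Both paths have odd length because their ends have different colors. Hence $f,h,g$ lie in the same perfect matching of $Q$, and the two matchings have weights $0$ and $2$.

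In $G_j[V(Q)]$ the only edges leaving $V(P_1)$ are $f$ and $g$. As $|V(P_1)|$ is even, a perfect matching contains both or neither. If it contains both, its weight is at least $2$. If it contains neither, it contains $uv$, hence not $h'$, and its weight is $0$. So $(\chi_{V(Q)},1)$ is a gap.

Conversely, let $Q,M,M',\ell$ define a gap, so that $w(M')\ge w(M)+2$. Then $Q$ is not the cycle $\{h,h'\}$, and $Q$ contains an edge of positive weight other than $g$. It follows that $Q$ contains $f$, $uv$ and exactly one of $h,h'$. The first and the last of these three edges lie in the same perfect matching of $Q$. The other matching has weight at most $1$, so they lie in $M'$.

Suppose $g\notin M'$. Then $h'\in M'$, $w(M')=2$ and $\ell=1$. Replacing $h'$ by $h$ gives a perfect matching of $G_j[V(Q)]$ of weight $1$, a contradiction.

Thus $f,g\in M'$ and $w(M)=0$. Using $h$ as the edge between $v$ and $s_2$ in $M'$ gives a perfect matching of weight $2$. Since $w(M')\le3$, we get $\ell=1$. If $j=2$, using $h'$ gives a perfect matching of weight $3$. In that case, writing $\mathbf y_t=(\chi_{V(Q)},t)$, we have $\mathbf y_0,\mathbf y_2,\mathbf y_3\in\operatorname{int.cone}(S_2)$, and

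$$2\mathbf y_1=\mathbf y_0+\mathbf y_2,\qquad 3\mathbf y_1=2\mathbf y_0+\mathbf y_3.$$

This proves the last assertion of the claim.

For either value of $j$, deleting $u$, $v$ and $g$ from $Q$ leaves two disjoint paths of $G_0$ from $\{s_1,s_2\}$ to $\{t_1,t_2\}$. Each begins and ends with an edge of $M$, so each has odd length. By the coloring, they are an $s_1$–$t_1$ path $P_1$ and an $s_2$–$t_2$ path $P_2$.

Suppose an edge $ab$ of $G_0$ joins $a\in V(P_1)$ to $b\in V(P_2)$. Since $a$ and $b$ have different colors, they divide $Q$ into two odd paths, one containing $f$ and the other $g$. One of these paths begins and ends with edges of $M$; take all its edges in $M'$. The other begins and ends with edges of $M'$; take all its edges in $M$. Together with $ab$, the chosen edges form a perfect matching of $G_j[V(Q)]$ containing exactly one of $f,g$. After replacing $h'$ by $h$ if necessary, its weight is $1$. This contradicts $\ell=1$, so $P_1,P_2$ is a separated pair. □

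By the three claims, $S_j$ is a Hilbert basis if and only if the formula is unsatisfiable.

Denote the last coordinate by $\omega$. Let $A_j$ be the matrix whose rows are the vectors of $S_j$ with the coordinate $t_1$ deleted. The set $S_j$ lies in the hyperplane on which the white coordinates and the black coordinates have equal sums. Deleting $t_1$ is a linear bijection from this hyperplane onto the space of the remaining coordinates, and it preserves integrality in both directions. So the rows of $A_j$ form a Hilbert basis exactly when $S_j$ does.

In $A_1$, the row of $f$ has support $\{s_1,u,\omega\}$ and the row of $g$ has support $\{t_2,\omega\}$. The edge of $G_0$ at $t_1$ gives a row with a single one, and all other rows have two ones. This is (a). Column $\omega$ has two ones and $G_1$ has maximum degree three, which gives (b).

Change the entry in row $f$ and column $\omega$ to zero. The result is the incidence matrix of a bipartite graph, with $\omega$ as a black node, together with one unit row. It is totally unimodular. Restoring the entry changes each subdeterminant by at most a cofactor, which is $0$ or $\pm1$. This gives (c). As $A_1$ is constructed in polynomial time, the theorem follows. □

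## 3 Proof of Theorem 1.2

*Proof.* We use the matrix $A_2$ of Section 2, whose rows form a Hilbert basis exactly when the formula is unsatisfiable. It consists of $A_1$ and one more row, with support $\{v,s_2,\omega\}$. Every column still has at most three ones. Without column $\omega$ the matrix is totally unimodular, so expansion along that column bounds the subdeterminants by $3$.

The system $A_2x\ge0$ is full-dimensional, since all nonnegative vectors satisfy it, and its rows are distinct nonzero $0$–$1$ vectors. By Farkas' lemma, a redundant row would be a nonnegative combination of other rows, so its support would be a union of smaller supports. This is impossible for a row with at most two ones, as there is only one unit row. It is impossible for the two rows with three ones, as the only smaller support containing $\omega$ is $\{t_2,\omega\}$. So the system is faceted.

By Claims 2.2 and 2.3, every integer $\mathbf z\in\operatorname{cone}(S_2)$ satisfies $2\mathbf z,3\mathbf z\in\operatorname{int.cone}(S_2)$. Every integer $k\ge2$ is a sum of twos and threes, so $k\mathbf z\in\operatorname{int.cone}(S_2)$. This property is preserved by the bijection that deletes $t_1$. Hence the promise holds for every formula, and the first part is proved.

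For the second part we use a theorem of Veselov and Chirkov [14]: *if $K$ is an integer matrix of full column rank whose maximal minors are at most $2$ in absolute value, $b$ is an integer vector, and $\{t:Kt\le b\}$ is full-dimensional, then this polyhedron contains an integer point.*

Let $A$ satisfy the promise and have subdeterminants in $\{0,\pm1,\pm2\}$. Let $\mathbf z\ne0$ be an integer vector in the cone of its rows. From the system $A^\top\lambda=\mathbf z$, $\lambda\ge0$, delete the variables that vanish in every solution, and then the dependent equations. We get a system $B\lambda=\mathbf z'$ of full row rank with a strictly positive solution.

By the promise there are solutions $\alpha,\beta$ with $2\alpha$ and $3\beta$ integer. Then $\lambda^0=3\beta-2\alpha$ is an integer solution of $B\lambda=\mathbf z'$. If $B$ is square, the solution is unique, so $\lambda^0\ge0$ and we are done.

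Otherwise choose a unimodular matrix $U=(K'\ K)$ with $BU=(D\ 0)$, where $D$ is square and nonsingular and $BK=0$. Then $B$ equals $D$ times the first rows of $U^{-1}$. By Jacobi's formula for complementary minors, each maximal minor of $B$ is $\pm\det D$ times the complementary maximal minor of $K$. So the maximal minors of $K$ are at most $2$ in absolute value.

The polyhedron $\{t:\lambda^0-Kt\ge0\}$ is full-dimensional because a strictly positive solution exists. It therefore contains an integer point $t$, and $\lambda^0-Kt$ gives a nonnegative integer representation of $\mathbf z$. □

## 4 Proof of Theorem 1.3

*Proof.* The hard cases follow from Theorem 1.1. If $\Delta=1$, the matrix is totally unimodular and its rows always form a Hilbert basis.

Suppose next that every column has $\ell_1$-norm at most two. Call two rows adjacent if some column is nonzero in both. Different components of this relation have disjoint supports and can be tested separately, so assume there is only one. If $A^\top\lambda$ is integer, then $\lambda_i\equiv\pm\lambda_j\pmod 1$ for adjacent rows $i,j$. Thus one integer entry of $\lambda$ forces all entries to be integer. There are three cases, which can be distinguished in polynomial time.

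- Some column has norm one. It forces an entry of $\lambda$ to be integer, so the rows form a Hilbert basis.
- The rows are linearly dependent. Adding a suitable multiple of a dependence to $\lambda\ge0$ makes an entry zero and keeps $\lambda$ nonnegative. Again the rows form a Hilbert basis.
- Neither of these holds. Half the sum of the rows is then an integer vector whose unique representation is fractional, so the rows do not form a Hilbert basis.

Finally, suppose that every row has $\ell_1$-norm at most two, and let $S\subseteq\mathbb Z^n$ be the set of nonzero rows. The argument below uses the familiar odd cycle obstructions. Burr and Lipman [4] use these to characterize the related property of normality, in which $\mathbb Z^n$ is replaced by the lattice that the vectors generate.

Form a digraph on the nodes $\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_n$, where $\mathbf e_i$ is the $i$th unit vector, with an arc $(\mathbf x,\mathbf y)$ whenever $\mathbf y-\mathbf x\in S$. If $(\mathbf x,\mathbf y)$ is an arc, then so is $(-\mathbf y,-\mathbf x)$. Let $W$ be the set of nodes reachable from $\mathbf 0$, including $\mathbf 0$. Then $W\subseteq\operatorname{int.cone}(S)$.

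Call a coordinate $i$ *free* if neither $\mathbf e_i$ nor $-\mathbf e_i$ is in $W$. Let $S'$ consist of the vectors of $S$ supported on free coordinates. All of them have norm two, since vectors of $S$ of norm one lie in $W$.

Regard the vectors of norm two as edges on $[n]$, with $\pm2\mathbf e_i$ as a loop. A cycle is *unbalanced* if an odd number of its vectors have coordinate sum $\pm2$. The set $S'$ can be computed by graph search and tested for unbalanced cycles by two-coloring. So the following claim completes the proof.

**Claim 4.1.** *$S$ is a Hilbert basis if and only if $S'$ contains no unbalanced cycle.*

*Proof.* Suppose $S'$ contains an unbalanced cycle, and let $\mathbf z$ be half the sum of its vectors. Then $\mathbf z$ is an integer vector of $\operatorname{cone}(S)$ with odd coordinate sum.

Let $\varphi$ be the linear function with $\varphi(\mathbf x)=\chi_W(\mathbf x)-\chi_W(-\mathbf x)$ at every node $\mathbf x$. It is well defined because the right side is an odd function of $\mathbf x$. Every arc $(\mathbf x,\mathbf y)$ satisfies

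$$\chi_W(\mathbf y)\ge\chi_W(\mathbf x)\qquad\text{and}\qquad\chi_W(-\mathbf y)\le\chi_W(-\mathbf x).$$

Each vector of $S$ is a difference of two nodes, so $\varphi\ge0$ on $S$.

Suppose $\mathbf v\in S$ has $\varphi(\mathbf v)=0$ and is nonzero at a free coordinate $i$. Write $\mathbf v=\mathbf y-\mathbf x$ with $\mathbf x=\pm\mathbf e_i$ and $\mathbf y$ a node. Both inequalities are then equalities, so $\mathbf y,-\mathbf y\notin W$, and hence $\mathbf v\in S'$.

Since $\varphi(\mathbf z)=0$, a nonnegative integer representation of $\mathbf z$ uses only vectors with $\varphi(\mathbf v)=0$. Restricted to the free coordinates, it expresses $\mathbf z$ as an integer combination of $S'$. This is impossible, because all vectors of $S'$ have even coordinate sum.

Conversely, suppose $S'$ has no unbalanced cycle, and let $\mathbf z\in\operatorname{cone}(S)$ be integer. Using Carathéodory's theorem and subtracting integer parts, we may assume that $\mathbf z=\sum_{\mathbf v\in T}\lambda_{\mathbf v}\mathbf v$, where $T\subseteq S$ is linearly independent and $0<\lambda_{\mathbf v}<1$. Let $I$ be the union of the supports of the vectors in $T$. Integrality gives $\sum_{\mathbf v\in T}|v_i|\ge2$ for each $i\in I$, so

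$$2|I|\le\sum_{\mathbf v\in T}\|\mathbf v\|_1\le2|T|\le2|I|.$$

Equality holds throughout, so $T$ is a union of node-disjoint cycles. These can be treated separately, so assume that $T$ is one cycle. It is unbalanced, since otherwise some vector in $\{\pm1\}^I$ is orthogonal to all of $T$, contradicting independence.

Fix $i\in I$. Going round the cycle from $i$, choose signs $\varepsilon_{\mathbf v}$ so that $\sum_{\mathbf v\in T}\varepsilon_{\mathbf v}\mathbf v$ vanishes outside coordinate $i$. By independence the sum is nonzero, so we may take it to be $2\mathbf e_i$. As this works for every $i\in I$, the vector $2\mathbf z$ is an integer combination of $T$. Hence every $\lambda_{\mathbf v}$ equals $1/2$, and

$$\mathbf z+\mathbf e_i=\sum_{\varepsilon_{\mathbf v}=1}\mathbf v,\qquad \mathbf z-\mathbf e_i=\sum_{\varepsilon_{\mathbf v}=-1}\mathbf v.$$

Since $T\not\subseteq S'$, we can choose $i$ not free. Then $\mathbf e_i$ or $-\mathbf e_i$ is in $\operatorname{int.cone}(S)$, and one of the two equations gives $\mathbf z\in\operatorname{int.cone}(S)$. □

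This proves Theorem 1.3. □

## References

[1] A. Abdi, G. Cornuéjols, B. Guenin, L. Tunçel, *Total dual dyadicness and dyadic generating sets*, arXiv:2111.05749.

[2] S. Artmann, R. Weismantel, R. Zenklusen, *A strongly polynomial algorithm for bimodular integer linear programming*, Proc. 49th ACM STOC (2017), 1206–1219.

[3] D. Bienstock, *On the complexity of testing for odd holes and induced odd paths*, Discrete Math. **90** (1991), 85–92; corrigendum **102** (1992), 109.

[4] M. A. Burr, D. J. Lipman, *Quadratic generated normal domains from graphs*, arXiv:1609.00089.

[5] W. Cook, L. Lovász, A. Schrijver, *A polynomial-time test for total dual integrality in fixed dimension*, Math. Programming Study **22** (1984), 64–69.

[6] G. Ding, L. Feng, W. Zang, *The complexity of recognizing linear systems with certain integrality properties*, Math. Program. **114** (2008), 321–334.

[7] P. Dueck, S. Hoşten, B. Sturmfels, *Normal toric ideals of low codimension*, arXiv:0801.3826.

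[8] J. Edmonds, R. Giles, *Total dual integrality of linear inequality systems*, in: Progress in Combinatorial Optimization (W. R. Pulleyblank, ed.), Academic Press, 1984, 117–129.

[9] R. Giles, W. Pulleyblank, *Total dual integrality and integer polyhedra*, Linear Algebra Appl. **25** (1979), 191–196.

[10] B. Guenin, L. Tunçel, *Generalizations of total dual integrality*, arXiv:2503.07925.

[11] B. Lévêque, D. Y. Lin, F. Maffray, N. Trotignon, *Detecting induced subgraphs*, Discrete Appl. Math. **157** (2009), 3540–3551; arXiv:1309.0971.

[12] J. Pap, *Recognizing conic TDI systems is hard*, Math. Program. **128** (2011), 43–48; EGRES Technical Report TR-2008-15.

[13] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[14] S. I. Veselov, A. J. Chirkov, *Integer program with bimodular matrix*, Discrete Optim. **6** (2009), 220–222.
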